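# Limits of Uniform Improvement by Convex Combinations of OLS and TSLS in the Gaussian Instrumental Variables Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An oracle convex combination of the ordinary least squares (OLS) and two-stage least squares (TSLS) estimators never has a larger mean squared error (MSE) than TSLS. Ginestet, Emsley and Landau (2015) suggested that this guarantee may survive when the proportion given to OLS is estimated. We study how much of it can survive in finite samples. The model is Gaussian and homoscedastic, with $k$ endogenous regressors, $l\ge k+2$ fixed instruments, unknown error covariance, and no bound on confounding or instrument strength. For $k\ge2$, we prove that a data-dependent proportion that is never worse than TSLS for even one coefficient must vanish almost everywhere. The same holds for the trace of the MSE if the proportion is free of the units of the regressors. For $k=1$, uniform improvement is possible. Among invariant proportions that are never worse than TSLS, however, the largest relative reduction in MSE at any parameter value lies between $(c/l)^{l/2}$ and $(C/l)^{l/2}$, for absolute constants $c,C>0$. The suggested inequality itself is false for $k\ge2$, and for $k=1$ with $l\ge5$. These results hold at every sample size $n>l+k$.

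## 1 Introduction

Instrumental variables (IVs) remove the asymptotic bias caused by confounding, often at a large cost in variance. A natural response is to move the TSLS estimate part of the way towards the OLS estimate, and to let the data decide how far. Can this be done without ever increasing the MSE? If so, how much can be gained?

Combinations of the two estimators go back at least to Sawa (1973). Ginestet, Emsley and Landau (2015) proposed the convex least squares (CLS) estimator, whose proportion minimizes an estimate of the trace of the MSE. Their Proposition 3 shows that the oracle proportion does at least as well as both constituents. On the evidence of simulations, their Section 4.4 suggests that the comparison with TSLS may also hold for the estimated proportion.

Much of the later work is asymptotic. Hansen (2017) showed that a Stein-type proportion improves on TSLS under strong instruments and local endogeneity, with at least three endogenous regressors and a suitable quadratic loss. Cheng, Liao and Shi (2019) obtained uniform asymptotic results for averages of GMM estimators. For a scalar parameter in the corresponding normal limit, gains in one region must be paid for in another (de Chaisemartin and D'Haultfœuille, 2020; Armstrong, Kline and Sun, 2023). In that setting, additional regressors make uniform improvement easier.

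The closest work is that of Andrews and Mikusheva (2026). For one endogenous regressor and a known, possibly heteroscedastic, covariance, they show that TSLS is dominated by estimators that modify it when the observed first stage is very weak. Their Proposition 2 also bounds the resulting variance reduction, by a quantity that falls rapidly with $l$. That bound concerns weights that depend only on the first-stage Wald statistic, and it applies at the single point where the first stage and the reduced form both vanish. It leaves open whether more can be gained elsewhere, or by weights that use the outcome, as the CLS proportion does. They do not treat unknown covariance or several regressors.

We address these questions in the exact homoscedastic Gaussian model, with unknown covariance and enough instruments for TSLS to have finite MSE. Call a proportion *safe* if its combination is never worse than TSLS. Our first result runs opposite to the asymptotic theory. With two or more endogenous regressors, only the zero proportion is safe for a given coefficient, or for a given proper subvector of any dimension. This holds among all measurable proportions. Our second result concerns one regressor, and proportions that are invariant in the sense of section 2.4. The best relative gain of a safe invariant proportion, over the whole parameter space, is $l^{-l/2}e^{O(l)}$, uniformly in the sample size.

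Section 2 states these results and applies them to the CLS estimator. Section 3 replaces OLS with other reference estimators, and section 4 discusses what remains open. All proofs are in the appendix.

## 2 Safe Combinations of OLS and TSLS Estimators

### 2.1 Model and Risk

Let $Z$ be a fixed $n\times l$ matrix of rank $l$. We observe an $n$-vector $y$ and an $n\times k$ matrix $X$ satisfying
$$y=X\beta+\varepsilon,\qquad X=Z\Gamma+D.$$
Any exogenous covariates are taken to have been partialled out. The following assumptions apply throughout.

- **(A1)** *Normality:* the rows of $[\varepsilon,D]$ are independent centered Gaussian vectors with a common, unknown, positive definite covariance.
- **(A2)** *Identification:* $\Gamma$ is any $l\times k$ matrix of rank $k$, and $\beta$ is any vector in $\mathbb R^k$.
- **(A3)** *Dimensions:* $l\ge k+2$ and $n\ge l+k+1$.

Thus $Y:=[y,X]$ has mean $Z\Gamma[\beta,I_k]$. Its row covariance $\Omega$ ranges over all positive definite matrices, whatever the values of $\beta$ and $\Gamma$.

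Let $P$ be the orthogonal projection onto the column space of $Z$. Put $M:=I-P$, $A:=X'PX$ and $S:=X'X$. The OLS and TSLS estimators are
$$\hat\beta:=S^{-1}X'y,\qquad \tilde\beta:=A^{-1}X'Py.$$
The condition $l\ge k+2$ is exactly what TSLS needs to have finite MSE (Kinal, 1980). For a fixed nonzero positive semidefinite matrix $L$, the risk of an estimator $\delta$ is
$$R_L(\delta):=\mathbb E[(\delta-\beta)'L(\delta-\beta)].$$
The choice $L=I$ gives the trace of the MSE. Singular choices give the MSE of a coefficient, a contrast or a proper subvector.

### 2.2 Convex Least Squares (CLS)

A *proportion* is any measurable function $\pi$ of $Y$ with values in $[0,1]$. It may depend on $Z$. The associated combination is
$$\bar\beta(\pi):=\pi\hat\beta+(1-\pi)\tilde\beta.$$
We say that $\pi$ is *safe for $L$* if $R_L(\bar\beta(\pi))\le R_L(\tilde\beta)$ at every parameter value. When $k=1$, the choice of $L$ is immaterial.

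Let $d:=\tilde\beta-\hat\beta$. Let $\hat\sigma^2$ and $\tilde\sigma^2$ be the OLS and TSLS residual sums of squares, divided by $n-k$. The OLS residuals are orthogonal to $X$, so the plug-in proportion in Corollary 2 of Ginestet et al. (2015) simplifies to
$$\hat\pi=\frac{\operatorname{tr}\Delta}{\operatorname{tr}\Delta+|d|^2},\qquad \Delta:=\tilde\sigma^2A^{-1}-\hat\sigma^2S^{-1},\qquad \tilde\sigma^2=\hat\sigma^2+\frac{d'Sd}{n-k}.\tag{1}$$
The matrix $\Delta$ is almost surely positive definite.

### 2.3 Several Endogenous Regressors

Our first result imposes no smoothness or invariance on the proportion.

**Proposition 1.** *Assume (A1–A3) and $k\ge2$. Suppose that a proportion $\pi$ is safe either*

*(i) for one singular matrix $L\neq0$, or*

*(ii) for two positive definite matrices that are not proportional.*

*Then $\pi=0$ almost everywhere. This remains true if safety is weakened to the requirement that, for each fixed $\Omega$, the excess risk $R_L(\bar\beta(\pi))-R_L(\tilde\beta)$ be bounded above in $(\beta,\Gamma)$.*

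Every nontrivial combination therefore has unbounded excess MSE for each coefficient. The excess here is a difference of risks, and no claim is made about their ratio.

The proof examines first stages that are close to rank one. With $k\ge2$, such a first stage leaves $\beta$ nearly free in some direction. A safe correction to TSLS must then have mean zero at every reduced form of rank one. These constraints turn out to be numerous enough to exclude any correction that always points towards OLS. The starting point, a limit towards an unidentified model followed by a completeness argument, also appears in Theorem 2 of Andrews and Mikusheva (2026), for $k=1$ and a zero first stage.

The trace of the MSE depends on the units of the regressors. Changing those units gives the following consequence.

**Corollary 1.** *Assume (A1–A3) and $k\ge2$. If $\pi$ is unchanged when the columns of $X$ are multiplied by positive constants, and is safe for $L=I$, then $\pi=0$ almost everywhere.*

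This covers every proportion that is a function of the usual Hausman statistic. It does not contradict Hansen (2017), whose comparison is asymptotic and assumes strong instruments.

### 2.4 One Endogenous Regressor

Now let $k=1$, and write $x$ for $X$. A proportion is *invariant* if it is unchanged by every transformation
$$(x,y)\mapsto\big(\alpha_1Ox,\ O(\alpha_2y+\alpha_3x)\big),$$
where $\alpha_1\alpha_2\ne0$ and $O$ is an orthogonal matrix commuting with $P$. These transformations change the units, shift $\beta$, and rotate the data while preserving the instrument space. The proportion (1) is invariant. So is every function of the first-stage $F$, Hausman and Sargan statistics.

Define the best safe gain by
$$G(n,l):=\sup_{\pi\text{ safe and invariant}}\ \sup_{\beta,\Gamma,\Omega}\left(1-\frac{\operatorname{MSE}(\bar\beta(\pi))}{\operatorname{MSE}(\tilde\beta)}\right).$$
We first bound it from below.

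**Proposition 2.** *Assume (A1–A3) and $k=1$, and let $a:=A/S$ be the first-stage $R^2$. The invariant proportion*
$$\pi^*:=\max\{0,\,1-(n-2)a\}$$
*gives a strictly smaller MSE than TSLS at every parameter value. Moreover, $G(n,l)\ge\frac12(2el)^{-l/2}$.*

This proportion is a version, for unknown covariance, of the truncated-linear rule of Andrews and Mikusheva (2026). The proof uses the conditioning and truncation device of Stein (1964). Related inadmissibility results are known in the control and calibration problems (Zaman, 1981; Kubokawa and Robert, 1994).

The proportion $\pi^*$ ignores the outcome, and it is rarely nonzero when $l$ is large. One might expect to do far better by shrinking whenever the data show little sign of endogeneity. The next result shows that the order of the gain cannot be improved.

**Proposition 3.** *There is an absolute constant $C$ such that, under (A1–A3) with $k=1$,*
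$$G(n,l)\le (C/l)^{l/2}.$$
*Hence $\log G(n,l)=-\frac l2\log l+O(l)$, uniformly in $n\ge l+2$.*

For comparison, suppose that there is no confounding and that the first stage tends to zero. The relative gain of the oracle proportion then tends to $(n-l)/(n-2)$, which is close to one in large samples.

The proof averages the risk over circles of reduced-form means, using the rotational structure of the model also exploited by Chamberlain (2007). With a suitable weight on each circle, shrinkage towards OLS can help on average only through an event on which an Anderson–Rubin-type ratio is abnormally small. That event has probability $l^{-l/2}e^{O(l)}$. Analyticity of the risk then turns the average bound into a pointwise one.

### 2.5 The Plug-in Proportion

For $k\ge2$, the proportion (1) depends on the units of the regressors, but Proposition 1 applies to it after a passage to the limit. For $k=1$, a direct expansion gives an explicit range of $l$.

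**Corollary 2.** *Assume (A1–A3). If $k\ge2$, or if $k=1$ and $l\ge5$, there is a parameter value at which*
$$\operatorname{tr}\operatorname{MSE}(\bar\beta(\hat\pi))>\operatorname{tr}\operatorname{MSE}(\tilde\beta).$$

For $k=1$, the asymptotic work cited above leads one to expect this in large samples. The corollary gives it at every sample size allowed by (A3). The simulations behind the original suggestion had $k=l=1$, where the MSE of TSLS is infinite.

## 3 Extensions to Other Estimators

The proof of Proposition 1 uses only that OLS is a function of $Y'Y$, and that the proportion does not change sign. It therefore yields a more general statement.

**Proposition 4.** *Assume (A1–A3) and $k\ge2$. Let $t$ be any measurable $\mathbb R^k$-valued function of $Y'Y$. Let $\delta_0$ and $\delta_1$ be estimators with finite second moments at every parameter value, such that*
$$\delta_1-\delta_0=\varpi\,(t-\tilde\beta),$$
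*where the scalar statistic $\varpi$ is everywhere nonnegative or everywhere nonpositive. Suppose that $R_L(\delta_1)-R_L(\delta_0)$ is bounded above in $(\beta,\Gamma)$ for each $\Omega$, for the matrix or matrices in (i) or (ii) of Proposition 1. Then $\varpi=0$ almost everywhere.*

The reference $t$ may thus be a constant, or a ridge or lasso regression of $y$ on $X$ with a fixed penalty. Extrapolation away from OLS is covered as well. Finally, if two proportions satisfy $\pi_0\le\pi_1$ and differ with positive probability, neither combination dominates the other for any coefficient.

## 4 Conclusions

In the Gaussian model, little of the oracle's advantage can be kept together with an exact guarantee against TSLS. With several endogenous regressors, no nontrivial convex combination is safe for a coefficient. With one, the best safe invariant combination can gain appreciably with few instruments, but its gain decays faster than exponentially in their number.

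The proofs use the full parameter space, including weak instruments and nearly perfect confounding. They leave room for useful combinations when confounding is bounded, or when a small increase in risk is acceptable. They also do not assert that TSLS is admissible when $k\ge2$, since corrections that change sign are not covered.

Several cases remain undecided here. For $k\ge2$, we have not excluded a unit-dependent proportion, other than (1), that is safe for the trace alone. For $k=1$, we have not bounded the gain of non-invariant proportions, nor settled Corollary 2 for $l=3,4$. The constant in Proposition 3 has not been optimized. Within their narrower setting, the bound of Andrews and Mikusheva (2026) is numerically sharper.

## Appendix A: Proofs of Propositions

Notation introduced within a proof is local to it. Let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of $PX$. When $Y$ has independent standard normal entries, their joint density is proportional to
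$$e^{-\sum_i\sigma_i^2/2}\prod_i\sigma_i^{\,l-k}\prod_{i<j}(\sigma_i^2-\sigma_j^2)\tag{2}$$
(Muirhead, 1982, Section 3.2). Every combination satisfies $|\bar\beta(\pi)|\le|y|/\sigma_k$. By (2) and (A3), this bound is square-integrable under every centered spherical Gaussian law, and hence under every nondegenerate Gaussian law.

### Proof of Propositions 1 and 4

Proposition 1 is the case $\delta_0=\tilde\beta$, $t=\hat\beta$, $\varpi=\pi$ of Proposition 4, which we now prove.

*Step 1: constraints at rank one.* Taking $\Omega$ to be a large multiple of the identity shows that $\int|\delta_i|^2e^{-s|Y|^2}dY<\infty$ for every $s>0$. Give $Y$ an arbitrary mean $\Theta$ and row covariance $\Omega$. The quantities
$$b(\Theta,\Omega):=\mathbb E[\delta_1-\delta_0],\qquad q_L(\Theta,\Omega):=\mathbb E[\delta_1'L\delta_1-\delta_0'L\delta_0]$$
are then finite and continuous in $\Theta$. Within the model, the excess risk equals $q_L-2\beta'Lb$.

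Fix $\Omega$ and $\Theta=\xi(m_0,m')$, where $\xi\in\operatorname{col}(Z)$, $m_0\in\mathbb R$ and $m\in\mathbb R^k\setminus\{0\}$. For every $\beta$ with $m'\beta=m_0$, we have $\Theta=\xi m'[\beta,I_k]$. Moreover, $\xi m'$ is a limit of matrices $Z\Gamma$ with $\Gamma$ of rank $k$. By continuity, the affine function $\beta\mapsto q_L-2\beta'Lb$ is bounded above on the hyperplane $m'\beta=m_0$. Hence
$$L\,b(\Theta,\Omega)\in\operatorname{span}(m).$$

In case (i), this gives $Lb=0$ whenever $m$ lies outside the range of $L$. In case (ii), with matrices $L_1$ and $L_2$, it gives $b=0$ whenever $m$ is not an eigenvector of $L_2L_1^{-1}$. In each case these vectors $m$ are dense. Choose $\alpha\ne0$ in the range of $L$ in case (i), and arbitrarily in case (ii). By continuity,
$$h:=\alpha'(\delta_1-\delta_0)$$
has mean zero for every $\Omega$ and every $\Theta$ of rank at most one with columns in $\operatorname{col}(Z)$.

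*Step 2: completeness.* Let $\mathbb E_0$ denote expectation when $\Theta=0$ and $\Omega=I$. Fix $c\in\mathbb R^k$, and take $\Theta=\xi(1,-c')\Omega$. The density of $Y$ is proportional to
$$\exp\big\{\xi'P(y-Xc)-\tfrac12\operatorname{tr}(\Omega^{-1}Y'Y)\big\}.$$
The natural parameters $(\xi,\Omega^{-1})$ range over an open set. Uniqueness of Laplace transforms therefore gives
$$\mathbb E_0\big[h\mid P(y-Xc),\,Y'Y\big]=0\qquad\text{for every }c\in\mathbb R^k.\tag{3}$$

*Step 3: averaging the constraints.* Put $T:=\alpha'(\tilde\beta-t)$, so that $h=-\varpi T$. Let $\chi$ be the indicator of $\{|Y|\le K,\ |t|\le K\}$, which is a function of $Y'Y$. For $\epsilon>0$, define
$$w_\epsilon(c):=\exp\big\{-\tfrac12|P(y-Xc)|^2-\tfrac\epsilon2|c-t|^2\big\},\qquad W_\epsilon:=\int w_\epsilon(c)\,dc.$$
By (3), $\mathbb E_0[h\chi\,\alpha'(c-t)\,w_\epsilon(c)]=0$ for each $c$. We integrate over $c$, the second term in the exponent justifying Fubini's theorem. As a function of $c$, the ratio $w_\epsilon/W_\epsilon$ is a Gaussian density with mean $t+(A+\epsilon I)^{-1}A(\tilde\beta-t)$. Hence
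$$\mathbb E_0[h\chi W_\epsilon T_\epsilon]=0,\qquad T_\epsilon:=\alpha'(A+\epsilon I)^{-1}A(\tilde\beta-t).\tag{4}$$
As $\epsilon\downarrow0$, $W_\epsilon$ increases to a limit $W_0>0$, which is at most a constant times $(\det A)^{-1/2}$.

Let $v_i$ be the right singular vectors of $PX$. Then $|v_i'(\tilde\beta-t)|\le|y-Xt|/\sigma_i$. Expanding in this basis gives
$$T_\epsilon=\frac{\sigma_k^2}{\sigma_k^2+\epsilon}\,T+\rho_\epsilon,$$
where $\rho_\epsilon$ involves only the indices $i<k$. Thus $\rho_\epsilon\to0$, and $\chi|\rho_\epsilon|$ is at most a constant times $1/\sigma_{k-1}$.

The density (2) contains the factors $\prod_i\sigma_i^2$ and $\sigma_{k-1}^2-\sigma_k^2$, so $\mathbb E_0[(\det A)^{-1}\sigma_{k-1}^{-2}]<\infty$. Since $h$ is square-integrable, dominated convergence gives $\mathbb E_0[h\chi W_\epsilon\rho_\epsilon]\to0$. The remaining integrand in (4) has constant sign, and monotone convergence gives
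$$\mathbb E_0\big[\chi W_0\,|\varpi|\,T^2\big]=0.$$

It remains to check that $T\ne0$ almost surely. Given $X$ and $Y'Y$, both $t$ and $\hat\beta$ are fixed, and the OLS residual is uniform on a sphere in $\operatorname{col}(X)^\perp$. The statistic $\alpha'(\tilde\beta-\hat\beta)$ is a linear functional of that residual, with squared norm $\alpha'(A^{-1}-S^{-1})\alpha$. This is positive, because $S-A=X'MX$ is almost surely positive definite. So $T$ has no atoms. Letting $K\to\infty$ shows that $\varpi=0$ almost everywhere. ∎

### Proof of Corollary 1

Let $L$ be positive definite and diagonal. The data $(y,XL^{-1/2})$ follow the model with coefficient $L^{1/2}\beta$, and both estimators are multiplied by $L^{1/2}$. Safety for $I$ on the rescaled data is therefore safety for $L$ on the original data. Proposition 1(ii) applies. ∎

### Canonical Form for $k=1$

Both estimators are equivariant under the transformations of section 2.4. For an invariant proportion, these transformations preserve the ratio of the MSEs. We may therefore assume that $x$ and $y$ are independent, with
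$$x\sim N(\theta_1\iota,I_n),\qquad y\sim N(\theta_2\iota,I_n),\qquad\beta=\theta_2/\theta_1,\tag{5}$$
where $\theta_1\neq0$ and $\iota$ is a unit vector in $\operatorname{col}(Z)$. The risks do not depend on $\iota$. Write $\mu:=\theta_1\iota$, and
$$R(\theta):=\operatorname{MSE}(\tilde\beta),\qquad g(\theta):=\operatorname{MSE}(\tilde\beta)-\operatorname{MSE}(\bar\beta(\pi)).$$

### Proof of Proposition 2

If $\pi$ is a function of $a$, conditioning on $x$ in (5) gives
$$\operatorname{MSE}(\bar\beta(\pi))=\mathbb E\Big[\frac1S+(1-\pi)^2\Big(\frac1A-\frac1S\Big)\Big]+\beta^2\,\mathbb E\Big(1-\lambda\frac{x'\mu}{S}\Big)^2,\qquad\lambda:=\pi+\frac{1-\pi}a.\tag{6}$$
The first term is strictly smaller for $\pi^*$ than for $\pi=0$.

For the second term, condition on the line spanned by $x$. Write $x=\varrho u$, with $u$ a unit vector on that line, and put $s:=u'\mu$. Then $a$ is fixed, and $\varrho\in\mathbb R$ has density proportional to $|\varrho|^{n-1}e^{-\varrho^2/2+s\varrho}$. If $s=0$, the conditional term does not depend on $\lambda$. Otherwise it is the convex quadratic $\mathbb E(1-\lambda s/\varrho)^2$. With $m_i:=\int|\varrho|^ie^{-\varrho^2/2}d\varrho$, its minimizer is
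$$\frac{\sum_{j\ge0}s^{2j}m_{n-1+2j}/(2j+1)!}{\sum_{j\ge0}s^{2j}m_{n-3+2j}/(2j)!}\le n-2.$$
The inequality holds because the ratio of the $j$th terms is $(n-2+2j)/(2j+1)$. Wherever $\pi^*>0$, we have $\lambda=\pi^*+n-2\in[n-2,1/a]$. TSLS uses $\lambda=1/a$, so the second term of (6) does not increase. This proves strict dominance.

Now take $\beta=0$ and let $\theta_1\to0$. In the limit, $a$ has the $\operatorname{Beta}(l/2,(n-l)/2)$ law and is independent of $S\sim\chi^2_n$. By (6), the relative gain tends to
$$\frac{l-2}{n-2}\,\mathbb E\Big[\big(1-(n-2)^2a^2\big)_+\frac{1-a}a\Big].$$
Put $a_0:=1/(2(n-2))$. On $\{a\le a_0\}$, the expression in brackets is at least $n-2$. Hence
$$G(n,l)\ge\mathbb P(a\le a_0)\ge(1-a_0)^{n-2}\,\frac{a_0^{l/2}\,\Gamma(n/2)}{\Gamma(l/2+1)\,\Gamma((n-l)/2)}.$$
Here $(1-a_0)^{n-2}\ge\frac12$ and $\Gamma(l/2+1)\le(l/2)^{l/2}$. Log-convexity of the gamma function on $[1,n/2]$ gives
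$$\frac{\Gamma(n/2)}{\Gamma((n-l)/2)}\ge\Gamma(n/2)^{l/(n-2)}\ge\Big(\frac{n-2}{2e}\Big)^{l/2}.$$
Together these yield the stated bound. ∎

### Proof of Proposition 3

Since $G\le1$, we may assume that $l\ge64$. The letter $C$ denotes an absolute constant that may change from line to line, and $\|\cdot\|_q$ is the $L^q$ norm. We need two lemmas.

**Lemma 1.** *For $q\ge1$, a noncentral chi-squared variable satisfies $\|\chi^2_p(\lambda)\|_q\le2\lambda+2p+4q$. In model (5),*
$$\|A^{-1}\|_{l/4}\le\frac4{l+\theta_1^2},\qquad\frac{1+\beta^2}{l+\theta_1^2}\le R(\theta)\le20\,l\,\frac{1+\beta^2}{l+\theta_1^2}.$$

*Proof.* The bound $\Gamma(s+q)/\Gamma(s)\le(s+q)^q$ gives $\|\chi_p^2\|_q\le p+2q$. The first claim then follows from $|u+v|^2\le2|u|^2+2|v|^2$.

With $\lambda=\theta_1^2$ and $s>0$, the inequality $e^u\ge1+u$ gives
$$\mathbb Ee^{-sA}=(1+2s)^{-l/2}e^{-\lambda s/(1+2s)}\le\big(1+2s(1+\lambda/l)\big)^{-l/2}.$$
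Negative powers are mixtures of decreasing exponentials. The negative moments of $A$ are therefore at most those of $(1+\lambda/l)\chi^2_l$. For $q=l/4$, we have
$$\mathbb E(\chi_l^2)^{-q}=2^{-q}\Gamma(q)/\Gamma(2q)\le(2q-2)^{-q}\le q^{-q},$$
which proves the second claim.

Finally, identify $Px$ with a vector $u\in\mathbb R^l$, and note that $1-\mu'x/A=u'(u-\mathbb Eu)/|u|^2$. We have $\sum_{i,j}\partial_i\partial_j(u_iu_j/|u|^4)=(l-3)(l-4)/|u|^4$. Two Gaussian integrations by parts in (6) thus give
$$R(\theta)=(1+\beta^2)\,\mathbb EA^{-1}+\beta^2(l-3)(l-4)\,\mathbb EA^{-2}.$$
The bounds on $R$ follow from Jensen's inequality and the second claim. ∎

For $r>0$, let $\bar g(r)$ be the mean of $\cos^4\phi\;g(r\cos\phi,r\sin\phi)$ over a uniform angle $\phi$.

**Lemma 2.** *Let $\pi$ be any invariant proportion, let $r_1>0$, and put $r^2:=r_1^2+l$. Then*
$$\bar g(r)+e^{-l/2}\,\bar g(r_1)\le(C/l)^{l/2}\,r^{-3}.$$

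*Proof. Step 1: an augmented model.* Draw $\phi$ and $\iota$ independently and uniformly. Generate $(x,y)$ from (5) with $\theta=r(\cos\phi,\sin\phi)$, so that $\beta=\tan\phi$. Put
$$\xi:=x\cos\phi+y\sin\phi,\qquad u:=y\cos\phi-x\sin\phi.$$
Given $\phi$, the density of $(\xi,u)$ relative to the standard Gaussian law is
$$e^{-r^2/2}\,\mathbb E_\iota e^{r\iota'\xi}=\sum_{j\ge0}\omega_j(r)\frac{(|P\xi|^2/2)^j}{j!},\qquad\omega_j(r):=e^{-r^2/2}\,\frac{(r^2/2)^j\,\Gamma(l/2)}{\Gamma(l/2+j)}.$$
Regard the summation index as a latent variable $J$. Then $(\xi,J)$, $u$ and $\phi$ are independent, and $u\sim N(0,I_n)$. The variable $|P\xi|^2$ is $\chi_l^2(r^2)$ marginally, and $\chi^2_{l+2J}$ given $J$.

Write $[x,y]=UT$, where $U$ has orthonormal columns and $T=(t_{ij})$ is upper triangular with positive diagonal. By invariance, $\pi$ is a function of $U$. Set
$$Q:=U'PU=\begin{pmatrix}a&c\\c&b\end{pmatrix},\qquad v:=U'\xi,\qquad w:=U'u,\qquad\gamma:=-w_1/w_2.$$
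Then $0\preceq Q\preceq I$, $(v_2,w_2)=t_{22}(\sin\phi,\cos\phi)$, and $\det[v,w]=t_{11}t_{22}$. Also,
$$\hat\beta=\frac{t_{12}}{t_{11}},\qquad\tilde\beta=\hat\beta+\frac{t_{22}}{t_{11}}\,\frac ca,\qquad\beta=\hat\beta+\frac{t_{22}}{t_{11}}\,\gamma.$$
With $\eta:=\pi c/a$ and $\Upsilon:=\cos^4\phi\;t_{22}^2/t_{11}^2$, it follows that
$$\bar g(r)=\mathbb E\big[\Upsilon\{2\eta(c/a-\gamma)-\eta^2\}\big].\tag{7}$$
Finally, introduce $s>0$ by letting $st_{22}^2$ be a $\chi_2^2$ variable independent of everything above. Define
$$B:=\operatorname{diag}(1,1+s),\qquad V:=\gamma^2+1+s,\qquad z=z(\gamma):=\frac{w'Qw}{w'Bw}=\frac{a\gamma^2-2c\gamma+b}V.$$

*Step 2: the weighted law of $\gamma$.* Put $m:=(n-3)/2$. In the coordinates $(U,T)$, Lebesgue measure is proportional to $t_{11}^{n-1}t_{22}^{n-2}\,dT\,dU$, with $dU$ uniform. Moreover, $dv\,dw=t_{22}\,dT\,d\phi$ and $\Upsilon=w_2^4/(t_{11}t_{22})^2$. The conditional density of $s$ is $\frac12t_{22}^2e^{-st_{22}^2/2}$. Hence $\Upsilon$ times the joint law, on $\{J=j\}$, is proportional to
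$$\omega_j(r)\,w_2^4\,(\det[v,w])_+^{2m}\,\frac{(v'Qv/2)^j}{j!}\,e^{-(v'Bv+w'Bw)/2}\,dv\,dw\,ds\,dU.\tag{8}$$
All proportionality constants in this step depend only on $n$.

If $v\sim N(0,K^{-1})$ in two dimensions, then $\det[v,w]$ is centered normal with variance $w'Kw/\det K$. Taking $K=B-\kappa Q$, with $0\le\kappa<1$, gives
$$\int(\det[v,w])_+^{2m}e^{-v'Kv/2}\,dv\ \propto\ (w'Bw)^m(1-\kappa z)^m\det(B-\kappa Q)^{-m-1/2}.$$
For fixed $(U,s)$, define polynomials $H_j$ by
$$(1-\kappa z)^m\det(B-\kappa Q)^{-m-1/2}=\sum_{j\ge0}H_j(z)\kappa^j.\tag{9}$$
Comparing powers of $\kappa$ evaluates the integral over $v$ in (8). It also shows that $H_j\ge0$ on the range $\mathcal I\subseteq[0,1]$ of $w'Qw/w'Bw$, which is a compact interval. Substitute $w=w_2(-\gamma,1)'$ and integrate over $w_2$. The measure (8) becomes a constant times
$$\omega_j(r)\,V^{-3}H_j(z)\,d\gamma\,ds\,dU.\tag{10}$$
Differentiating (9) in $z$ gives $H_0'=0$ and, on $\mathcal I$,
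$$-H_j'(z)=m\sum_{i<j}z^{\,j-1-i}H_i(z)\ge mH_{j-1}(z),\qquad j\ge1.\tag{11}$$
In particular, each $H_j$ is nonincreasing on $\mathcal I$.

*Step 3: integration by parts.* Steps 1 and 2 apply equally at radius $r_1$. Write $\omega_j:=\omega_j(r)$ and $\omega_j^*:=\omega_j+e^{-l/2}\omega_j(r_1)$. Then
$$\omega_j\le\omega_j^*\le2\omega_j,\qquad\omega_{j+1}=\frac{r^2}{l+2j}\,\omega_j.$$
Put $H:=\sum_j\omega_j^*H_j$. This series may be differentiated termwise, because $H_j$ and $H_j'$ grow at most geometrically on $\mathcal I$, while $\omega_j$ decays factorially. By (7) and (10), the left side of the lemma is the integral over $(s,U)$, with the constant in (10), of
$$\mathcal G:=\int\{2\eta(c/a-\gamma)-\eta^2\}\,V^{-3}H(z)\,d\gamma.$$

Let $\mathcal H$ be an antiderivative of $H$ on $\mathcal I$, and put $\Phi(z):=zH(z)+2\mathcal H(z)$. The derivative of $V^{-2}\mathcal H(z(\gamma))$ integrates to zero over $\mathbb R$. Since $z'(\gamma)=2(a\gamma-c-z\gamma)/V$, this gives
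$$\int(c-a\gamma)V^{-3}H(z)\,d\gamma=\int_0^\infty\gamma V^{-3}\big\{\Phi(z(-\gamma))-\Phi(z(\gamma))\big\}\,d\gamma.\tag{12}$$
Define $z_j:=6(l+2j)/(mr^2)$. By (11),
$$\Phi'=3H+zH'\le\sum_j(3\omega_j^*-mz\,\omega^*_{j+1})H_j\le6\sum_j\omega_jH_j\,\mathbf 1\{z<z_j\}.$$
Suppose that $c>0$. The case $c<0$ is symmetric, and $c=0$ gives $\mathcal G=0$. For $\gamma>0$, we have $z(-\gamma)-z(\gamma)=4c\gamma/V>0$. Since each $H_j$ is nonincreasing, the difference in braces in (12) is at most
$$6\sum_j\omega_jH_j(z)\,\mathbf 1\{z<z_j\}\min\{z_j,\,4c\gamma/V\},\qquad z=z(\gamma).\tag{13}$$

We claim that, on $\{z<z_j\}$,
$$\gamma\min\{z_j,\,4c\gamma/V\}\le16\,z_j\sqrt{(1-a)V}.\tag{14}$$
Put $q:=\gamma/\sqrt V$. Splitting $w=Qw+(I-Q)w$ and applying Cauchy–Schwarz to each first coordinate gives $q\le\sqrt z+\sqrt{1-a}$. If $q\le2\sqrt{1-a}$, the first entry of the minimum proves (14). Otherwise $q\le2\sqrt z$. Since $I-Q\succeq0$ implies $c\le\sqrt{1-a}$, the second entry gives the bound $4cq^2\le16z_j\sqrt{1-a}$. This suffices because $V\ge1$.

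Define $\rho_j:=96\,z_j\,a^{-1}\sqrt{(1-a)V}\;\mathbf 1\{z<z_j\}$. We have $\eta c\ge0$ because $\pi\ge0$. Combining (12)–(14) with $\omega_j^*\ge\omega_j$ therefore gives
$$\mathcal G\le\sum_j\omega_j\int(2|\eta|\rho_j-\eta^2)V^{-3}H_j\,d\gamma\le\sum_j\omega_j\int\rho_j^2\,V^{-3}H_j\,d\gamma.$$
By (10), the left side of the lemma is at most $\mathbb E[\Upsilon\rho_J^2]$, computed at radius $r$.

*Step 4: the rare event.* Let $N:=|u|^2+st_{22}^2\sim\chi^2_{n+2}$. Then $w_2^2V=w'Bw\le N$ and $z\ge|Pu|^2/N$. Also $(1-a)/(a^2t_{11}^2)=|Mx|^2/A^2$. Hence
$$\Upsilon\rho_J^2\le C\cos^2\phi\;z_J^2\,N\,|Mx|^2A^{-2}\;\mathbf 1\{|Pu|^2/N<z_J\}.\tag{15}$$
By conditional Jensen and Lemma 1, $\|l+2J\|_{l/2}\le\|\chi_l^2(r^2)\|_{l/2}\le6r^2$. Thus $\|z_J\|_{l/2}\le C/n$.

The ratio $|Pu|^2/N$ has the $\operatorname{Beta}(l/2,(n+2-l)/2)$ law and is independent of $(J,\phi)$. Dropping the decreasing factor of its density gives
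$$\mathbb P\big(|Pu|^2/N<z_J\mid\phi\big)\le\frac{\mathbb E\big[((n+2)z_J/2)^{l/2}\big]}{\Gamma(l/2+1)}\le(C/l)^{l/2}.$$
Apply Hölder's inequality to (15), conditionally on $\phi$, with exponent $l/8$ on each of $z_J^2$, $N$, $|Mx|^2$ and $A^{-2}$. The first three norms are at most $C/n^2$, $Cn$ and $Cn$, and Lemma 1 bounds the fourth. We obtain
$$\mathbb E[\Upsilon\rho_J^2\mid\phi]\le C\,(C/l)^{l/2-16}\,\frac{\cos^2\phi}{(l+r^2\cos^2\phi)^2}.$$
The last fraction has mean $\frac12l^{-1/2}(l+r^2)^{-3/2}\le r^{-3}$. Absorbing powers of $l$ into $C^l$ proves the lemma. ∎

*Completion of the proof.* Let $\pi$ be safe and invariant. Then $g\ge0$, so Lemma 2 implies
$$\bar g(r)\le(C/l)^{l/2}r^{-3}\qquad\text{for every }r>0.\tag{16}$$

We first bound $g$ at complex arguments. The function
$$F(\theta):=\theta_1^2g(\theta)=\mathbb E_\theta\big[(\theta_1\tilde\beta-\theta_2)^2-(\theta_1\bar\beta-\theta_2)^2\big]$$
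extends to an entire function on $\mathbb C^2$ through the Gaussian density. It vanishes at $\theta_1=0$, and it is even in $\theta_1$ by invariance under $x\mapsto-x$. Hence $g$ is also entire.

At $\theta+i\tau$, the modulus of the density is $e^{|\tau|^2/2}$ times its value at $\theta$. For real $\delta$,
$$|(\theta_1+i\tau_1)\delta-(\theta_2+i\tau_2)|^2\le(\theta_1\delta-\theta_2)^2+|\tau|^2(1+\delta^2).$$
Conditioning on $x$ shows that $\mathbb E\tilde\beta^2$ and $\mathbb E\hat\beta^2$ are at most $(1+\theta_2^2)\mathbb EA^{-1}$. Also $\bar\beta^2\le\tilde\beta^2+\hat\beta^2$. Safety and Lemma 1 now give
$$|F(\theta+i\tau)|\le Cl\,e^{|\tau|^2}\,\frac{1+|\theta|^2}{1+\theta_1^2}.$$
Divide by $(\theta_1+i\tau_1)^2$ where its modulus is at least one, and use the maximum principle in the first variable elsewhere. This yields
$$|g(\theta+i\tau)|\le Cl\,e^{|\tau|^2}\Lambda(\theta),\qquad\Lambda(\theta):=\frac{1+|\theta|^2}{(1+\theta_1^2)^2}.\tag{17}$$

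Fix a real $\theta^0$, where we may assume $\theta_1^0>0$. Put $f(\zeta):=g(\theta^0+\zeta)/\Lambda(\theta^0)$. Lemma 1 gives $R\ge\Lambda/l$, so the relative gain at $\theta^0$ is at most $l\,f(0)$.

The square $\theta^0+[1,2]^2$ lies in an annulus of width at most $2$ and outer radius at most $|\theta^0|+3$. By polar coordinates, (16) and $g\ge0$, the integral of $\theta_1^4g$ over this square is at most $(C/l)^{l/2}(1+|\theta^0|^2)$. On the square, $\theta_1^4\ge(1+(\theta_1^0)^2)^2$. Therefore
$$\int_{[1,2]^2}|f|\le(C/l)^{l/2}.\tag{18}$$

For real $v$, we have $\Lambda(\theta^0+v)\le8(1+|v|^2)^3\Lambda(\theta^0)$. So (17) gives $|f|\le C^l$ on the polydisc $|\zeta_1|,|\zeta_2|\le\sqrt l$. Let $p$ consist of the terms of the Taylor series of $f$ at zero that have degree less than $l$ in each variable. By Cauchy's estimates,
$$\sup_{[1,2]^2}|f-p|\le C^l\sum_{\max(i,j)\ge l}(2/\sqrt l)^{i+j}\le(C/l)^{l/2}.\tag{19}$$

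Every univariate polynomial $q$ of degree less than $l$ satisfies $|q(0)|\le l^26^l\int_1^2|q|$. To see this, expand $q(x)$ in the Legendre polynomials $P_j(2x-3)$, and use $|P_j|\le1$ on $[-1,1]$ and $|P_j(-3)|\le6^j$. Applying this inequality in each variable, and then (18) and (19), gives
$$f(0)=p(0)\le l^436^l\int_{[1,2]^2}|p|\le(C/l)^{l/2}.$$
The constant does not depend on $n$, $\pi$ or $\theta^0$, which proves the proposition. ∎

### Proof of Corollary 2

*Case $k\ge2$.* Suppose that $\hat\pi$ is safe for $I$. The rescaling in the proof of Corollary 1 shows that
$$\hat\pi_L:=\frac{\operatorname{tr}(L\Delta)}{\operatorname{tr}(L\Delta)+d'Ld}$$
is safe for $L$, for every positive definite diagonal $L$. Let $L$ tend to $L_0:=\operatorname{diag}(1,0,\dots,0)$. By dominated convergence, $\Delta_{11}/(\Delta_{11}+d_1^2)$ is safe for $L_0$. This proportion is positive almost everywhere, which contradicts Proposition 1(i).

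*Case $k=1$ and $l\ge5$.* In (5), fix $\theta_1=\vartheta>0$ and let $\beta\to\infty$. Then $y/\beta\to\vartheta\iota$. By equivariance and dominated convergence, the excess MSE divided by $\beta^2$ tends to
$$\mathcal E(\vartheta):=\mathbb E\big[2(1-\tilde\beta)\hat\pi d+\hat\pi^2d^2\big],$$
where all statistics are now evaluated at $y=\vartheta\iota$. It suffices to show that $\mathcal E(\vartheta)>0$ for large $\vartheta$.

Write $x_1:=\iota'x=\vartheta+v$, $A=x_1^2+W_1$ and $S=A+W_2$. The variables $v\sim N(0,1)$, $W_1\sim\chi^2_{l-1}$ and $W_2\sim\chi^2_{n-l}$ are independent. Direct substitution, using (1), gives
$$1-\tilde\beta=\frac{x_1v+W_1}A,\qquad d=\frac{\vartheta x_1W_2}{AS},\qquad\frac{\hat\pi}{1-\hat\pi}=\frac1{n-1}\Big\{\Big(1+\frac{W_1}{W_2}\Big)\frac A{x_1^2}+\frac SA\Big\}.$$
Define $\pi_0$ by $\pi_0/(1-\pi_0)=(2+W_1/W_2)/(n-1)$. Let $\tilde O$ suppress powers of $\log\vartheta$. Uniformly on the event $\max(|v|,W_1,W_2)\le\log^2\vartheta$,
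$$1-\tilde\beta=\frac v\vartheta+\frac{W_1-v^2}{\vartheta^2}+\tilde O(\vartheta^{-3}),\qquad\hat\pi d=\frac{\pi_0W_2}{\vartheta^2}\Big(1-\frac{3v}\vartheta+\tilde O(\vartheta^{-2})\Big).$$

The probability of the complementary event decays faster than any power of $\vartheta$. Both estimation errors are at most $1+\vartheta A^{-1/2}$, and $\mathbb EA^{-2}$ is bounded for $l\ge5$. By Cauchy–Schwarz, the complement contributes $o(\vartheta^{-4})$. The term of order $\vartheta^{-3}$ is odd in $v$ and has mean zero on the event. Consequently,
$$\vartheta^4\,\mathcal E(\vartheta)\longrightarrow2\,\mathbb E[\pi_0W_2(W_1-4)]+\mathbb E[\pi_0^2W_2^2].$$
Given $W_2$, the variable $\pi_0$ is increasing in $W_1$, so its conditional covariance with $W_1$ is nonnegative. The first expectation is thus at least $(l-5)\,\mathbb E[\pi_0W_2]\ge0$, and the second is strictly positive. ∎
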